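\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\title{\bf Exact Minimax Rates for Regression with Repeated Measurements under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax risk, up to constants, of H\"older regression with repeated measurements under covariate shift. One formula covers all cluster sizes, all smoothness orders and all divergence-type constraints on the density ratio. The source density is unrestricted, covariates may be dependent within a subject, and the random effects may be sub-exponential. The optimal estimator uses neither the density ratio nor target data. For $n$ subjects with $N$ measurements in a balanced design, smoothness $\zeta$, dimension $d$ and a bounded $p$-th moment of the density ratio, the rate is $n^{-1}+N^{-2\zeta/(2\zeta+d)}$ if $p>1+2\zeta/d$, and $n^{-1}+(N^{-1}\log^2N)^{1-1/p}$ otherwise. Both terms improve polynomially on the bound of Wang, Xing and Xu (2026). We also construct a ReLU network estimator that needs only a finite $q$-th moment of the errors, $q\ge2$, and is optimal up to at most a logarithmic factor. In that setting, covariate shift slows the subject-level term $n^{-1}$ exactly when $1/p+2/q>1$.
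\end{abstract}

\noindent{\it Keywords:} Repeated measurements, Covariate shift, Minimax rate, Deep neural networks

\section{Introduction}

In longitudinal studies each subject, such as a patient or a monitoring station, is measured several times. Different subjects are independent, but the responses of one subject share a random effect. The accuracy of a regression estimator therefore depends on the number $n$ of subjects, on the total number $N$ of measurements, and on how the measurements are divided among the subjects.

Without distribution shift, this dependence is well studied. For smoothness $\zeta$ and dimension $d$, write $\beta=2\zeta/(2\zeta+d)$. \citet{cai2011} found the rate $n^{-1}+N^{-\beta}$ for curves. \citet{yan2025} and \citet{li2026} obtained it, up to logarithms, with rectified linear unit (ReLU) networks in any dimension. For unequal cluster sizes, \citet{zhang2018} optimized the subject weights of local linear smoothers, while \citet{gupta2026} and \citet{li2026} analyzed weighted spectral and network estimators.

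Under covariate shift, responses are observed at covariates drawn from a source distribution $P$, and the error is measured under a target distribution $Q$. One line of work constrains the density ratio $r=dQ/dP$. It includes \citet{ma2023} for kernel methods and \citet{feng2024}, \citet{kengne2026} and \citet{xu2026} for networks; the last paper gives nearly minimax rates for sub-Gaussian ratios. Another line uses the local mass of $P$ and estimators that adapt to the design \citep{kpotufe2021,sh2024,zhou2025,zam2026}. In particular, \citet{zam2026} obtains nearly minimax rates for independent data with $\zeta\le1$ and locally regular densities. For clustered data, \citet{young2025} show that the best weights in a random forest depend on $Q$.

The closest work is that of \citet{wang2026}, who fit ReLU networks to repeated measurements by importance weighting. Suppose that $\|r\|_{L_p(P)}\le\Gamma$ with $2<p\le\infty$, and put $\theta=1-1/p$. For sub-exponential errors and known $r$, their Theorems 7 and 8 bound the target risk by a multiple of
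\begin{equation}\label{eq:old}
\Gamma\big\{n^{-\theta}+N^{-2\zeta/(d+2\zeta/\theta)}(\log N)^{5\beta}\big\}.
\end{equation}
Their Theorems 4 and 6 treat unknown $r$. These require $r$ to be smooth and bounded away from zero, and they carry an extra term for its estimation. In this paper we replace \eqref{eq:old} by the exact rate. There are three contributions.

\begin{itemize}
\item[1.] We find the minimax risk up to constants, with no logarithmic gap, jointly in the cluster sizes and in the constraint on $r$ (Theorems \ref{thm:upper} and \ref{thm:lower}). A single estimator, computed from source data alone, is optimal for all such constraints. In balanced designs, both exponents in \eqref{eq:old} improve for every finite $p$. For $p=\infty$, the factor $(\log N)^{5\beta}$ disappears and the dependence on $\Gamma$ becomes sublinear.

\item[2.] We construct a ReLU network estimator that also uses neither $r$ nor target data, and that needs only two moments of the errors (Theorem \ref{thm:deep}). It is optimal up to logarithms. In balanced designs with sub-exponential errors and $p>1+2\zeta/d$, it attains $n^{-1}+N^{-\beta}$ with no logarithm.

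\item[3.] We identify two effects that require both clustering and covariate shift. Sparsely and densely measured subjects can together give a polynomially faster rate than either group alone (Corollary \ref{cor:mixed}). With $q$ moments of the errors, the subject-level term is $n^{-\min(1,\theta q/2)}$ (Corollary \ref{cor:heavy}). The term $n^{-\theta}$ in \eqref{eq:old} is thus the right one for errors that merely have finite variance.
\end{itemize}
We claim no novelty for the two boundary cases of independent data and of $Q=P$.

Section \ref{sec:model} sets out the model and the two estimators. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:end} discusses their limits. The proofs are in the Appendix.

We use the following notation. The Euclidean norm is $|\cdot|$, the norm $\|Z\|_q$ of a random variable is $(\E|Z|^q)^{1/q}$, and $T_cy=\max\{-c,\min(y,c)\}$. We write $a\lesssim a'$ for $a\le Ca'$, and $a\asymp a'$ if also $a'\lesssim a$. Unless stated otherwise, constants depend only on the parameters $d,\zeta,B,\sigma,\tau,b$ introduced below. They do not depend on $n$, the cluster sizes, $P$, $Q$ or the constraint on $r$.

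\section{Model Estimation}\label{sec:model}

The source data come from $n$ independent subjects and follow the model
\begin{equation}\label{eq:model}
Y_{ij}=f_0(X_{ij})+\xi_{ij},\qquad \xi_{ij}=f_i(X_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m_i.
\end{equation}
Each $X_{ij}$ has distribution $P$ on $\Omega=[0,1]^d$, the random function $f_i$ is the effect of subject $i$, and $\varepsilon_{ij}$ is noise. The cluster sizes $m_i\ge1$ are deterministic, and $N=\sum_im_i$. The risk of an estimator $\hat f$ is $\E\|\hat f-f_0\|_{L_2(Q)}^2$. We assume that $f_0$ belongs to the following class.

\begin{definition}[H\"older class]
Let $\zeta,B>0$ and $t=\lceil\zeta\rceil-1$. The class $\mathcal H^\zeta(\Omega,B)$ consists of the functions whose partial derivatives of order at most $t$ are bounded by $B$, and whose derivatives of order $t$ satisfy $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le B\|x-y\|_\infty^{\zeta-t}$.
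\end{definition}

The cluster sizes enter through the function
\[
\Lambda(u)=\sum_{i=1}^n\min(1,m_iu),\qquad u>0.
\]
For independent covariates, $\Lambda(u)$ has the order of the expected number of subjects that visit a set of $P$-mass $u$. An equivalent quantity governs the variance under the weights of \citet{zhang2018}. The function $\Lambda$ is continuous and nondecreasing, and $\Lambda(cu)\le c\Lambda(u)$ for $c\ge1$.

The tails of the errors enter through a continuous nonincreasing function $V:(0,1]\to[1,\infty)$ with $V(1)=1$. Informally, $V(s)$ is the order of the largest error variance allowed on a set of $P$-mass $s$.

Both estimators work on dyadic scales $h_k=2^{-k}$ and use a continuous nonincreasing tuning function $U\asymp V$. Let $K$ be the largest $k\ge0$ with $h_k^{2\zeta}\Lambda(h_k^d)\ge U(1)$. If there is no such $k$, put $K=-1$ and let the estimator be zero. For $0\le k\le K$, let $s_k$ be the smallest number in $(0,1]$ such that
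\begin{equation}\label{eq:levels}
h_k^{2\zeta}\Lambda(u_k)=U(s_k),\qquad u_k:=s_kh_k^d.
\end{equation}
It exists by continuity. We also put $s_{K+1}=1$.

\begin{itemize}
\item \textbf{Scenario I: when the error variance has light tails.}
\end{itemize}

Here $V(s)=\log^b(e/s)$ for some $b\ge0$, and we take
\[
U(s)=18\Big\{1+\frac{\gamma\log(1/s)}{1+b}\Big\}^b,\qquad \gamma=\frac{\zeta}{\zeta+d}.
\]
Partition $\Omega$ into dyadic cubes of side $h_k$, and let $I_k(x)$ be the cube containing $x$. Let $\Pi$ be the space of polynomials of degree at most $t$, and let $D=\dim\Pi$. The next notion comes from scattered data approximation \citep{wendland2005}.

\begin{definition}[Reproduction]\label{def:rep}
Points $x_1,\dots,x_l$ reproduce a point $x$ in a cube $I$ if there are weights $w_j$, equal to zero when $x_j\notin I$, such that $\sum_j|w_j|\le5\sqrt D$ and $\sum_jw_jg(x_j)=g(x)$ for all $g\in\Pi$.
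\end{definition}

The estimator $\hat f(x)$ is built in three steps.

\emph{Step 1.} For each $k\le K$, go through the subjects in order. Close a group as soon as the sum of $\min(1,m_iu_k)$ over its members reaches one, and discard an unfinished last group. Each group has at least $1/u_k$ observations, and its sum is below two. Since $\Lambda(u_k)\ge18$, the number $L_k$ of groups satisfies
\begin{equation}\label{eq:L}
L_k\ge\{\Lambda(u_k)-1\}/2\ge\Lambda(u_k)/3\ge6.
\end{equation}

\emph{Step 2.} List the observations of a group, subject by subject, as $(X_1,Y_1),(X_2,Y_2),\dots$. Call the group \emph{active} at $x$ if its covariates reproduce $x$ in $I_k(x)$. For an active group, take the shortest initial segment of the list that does so, and take the admissible weights of least Euclidean norm on that segment. The prediction of the group is $\sum_jw_jY_j$.

\emph{Step 3.} Level $k$ \emph{succeeds} at $x$ if at least $L_k/2$ of its groups are active. Let $\hat k(x)$ be the largest successful level. Average the predictions of its active groups and apply $T_B$ to obtain $\hat f(x)$. If no level succeeds, put $\hat k(x)=-1$ and $\hat f(x)=0$.

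The weights are found by linear and convex quadratic programs, and they do not depend on the responses.

\begin{itemize}
\item \textbf{Scenario II: when only moments of the errors are controlled.}
\end{itemize}

Here $V$ is general, and $U=4\sigma^2V$ with $\sigma$ as in Assumption \ref{as:mom} below. We use two known facts. The class $\mathcal H^\zeta(\Omega,B)$ has an $\eta$-net in the supremum norm with log-cardinality $O(\eta^{-d/\zeta})$ \citep{kt1961}. Each of its members is uniformly within $\eta$ of a ReLU network with depth $O(\log(2/\eta))$ and $O(\eta^{-d/\zeta}\log(2/\eta))$ nonzero parameters \citep[Theorem 5]{sh2020}. Put $\eta_k=h_k^\zeta$. There are therefore finite sets $\cF_k$ of networks, with depth $O(k+1)$ and size $O((k+1)2^{kd})$, and a constant $H$ such that
\begin{equation}\label{eq:net}
\log|\cF_k|\le Hh_k^{-d},\qquad \min_{f\in\cF_k}\|f-f_0\|_\infty\le\eta_k\quad\text{for all }f_0\in\mathcal H^\zeta(\Omega,B).
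\end{equation}
For $f,g\in\cF_k$, let $\psi_{f,g}=\operatorname{sgn}(g-f)\one\{|g-f|>8\eta_k\}$, and define
\begin{align*}
\mathcal T_k(f,g)&=\sum_{i=1}^n\sum_{j=1}^{m_i}\frac{\min(1/m_i,u_k)}{\Lambda(u_k)}\Big\{Y_{ij}-\frac{f(X_{ij})+g(X_{ij})}2\Big\}\psi_{f,g}(X_{ij}),\\
\hat g_k&\in\arg\min_{f\in\cF_k}\max_{g\in\cF_k}\mathcal T_k(f,g).
\end{align*}
Selection by pairwise tests follows \citet{birge2006} and \citet{baraud2021}. Here two networks are compared only where they differ by more than $8\eta_k$, and the subject weights change with the level. In the spirit of \citet{lepski1990}, each level may correct the previous one only by a limited amount:
\begin{equation}\label{eq:deep}
\hat\phi_0=\hat g_0,\qquad \hat\phi_k=\hat\phi_{k-1}+T_{18\eta_{k-1}}(\hat g_k-\hat\phi_{k-1}),\qquad \hat\phi=T_B\hat\phi_K.
\end{equation}
We have $T_cy=(y+c)_+-(y-c)_+-c$ and $Nh_K^{2\zeta+d}\ge1$. Hence $\hat\phi$ is itself a ReLU network, with depth $O(\log(2N))$ and size $O(N^{d/(2\zeta+d)}\log(2N))$.

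\section{Theoretical Analysis}\label{sec:theory}

We first give matching bounds in Scenario I, and then turn to the network estimator. Throughout, $X\sim P$ is independent of the data, and $\mathbb X$ is the collection of all source covariates.

\subsection{When the error variance has light tails}

\begin{assumption}\label{as:design}
The distribution $P$ has a Lebesgue density. There is $\tau\ge1$ such that $\operatorname{Var}\{\sum_{j\le l}\psi(X_{ij})\}\le\tau l\int\psi^2dP$ for all $i$, all $l\le m_i$ and all bounded measurable $\psi$.
\end{assumption}

\begin{assumption}\label{as:var}
Given the covariates of subject $i$, the error $\xi_{ij}$ has mean zero and variance at most $v(X_{ij})$. The function $v$ satisfies $P\{v>\sigma^2V(s)\}\le s$ for all $s\in(0,1]$.
\end{assumption}

\begin{assumption}\label{as:shift}
We have $Q\ll P$ and $\int\Phi(r)\,dP\le1$. Here $\Phi:[0,\infty)\to[0,\infty]$ satisfies $\Phi(0)=0$ and $\Phi(1)\le1/2$, and $\Phi(y)/y$ is nondecreasing.
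\end{assumption}

Assumption \ref{as:design} places no bound on the density. It holds with $\tau=1$ for pairwise independent covariates, and with $\tau=1+2\sum_l\varrho_l$ if the maximal correlation at lag $l$ is at most $\varrho_l$.

Assumption \ref{as:var} allows any dependence among the errors of one subject, and $b=0$ means bounded variance. The setting of \citet{wang2026} has $b=2$. We read their model in the usual way: the $f_i$ are identically distributed, and covariates, random effects and noise are all independent. We read their Assumption 7 as
\begin{equation}\label{eq:subexp}
\E\exp\{|f_i(X)|/B_2\}\le2,\qquad \E\exp\{|\varepsilon_{ij}|/B_3\}\le2,
\end{equation}
because the printed bound $1$ would force both variables to vanish. To see that $b=2$, put $M(x)=\E\exp\{|f_i(x)|/B_2\}$. The function $\log^2(ey)$ is concave for $y\ge1$, so $\E f_i(x)^2\le B_2^2\log^2\{eM(x)\}$. Markov's inequality gives $P(M>2/s)\le s$, and the claim follows.

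Assumption \ref{as:shift} enters through
\[
\Theta(s)=\sup\{a\in(0,1]:s\Phi(a/s)\le1\},
\]
which measures how much target mass can lie on a set of source mass $s$. The condition $\|r\|_{L_p(P)}\le\Gamma$, with $p>1$ and $\Gamma\ge2$, corresponds to $\Phi(y)=(y/\Gamma)^p$. For $p=\infty$, take $\Phi=0$ on $[0,\Gamma]$ and $\Phi=\infty$ elsewhere, where any $\Gamma\ge1$ is allowed. In both cases $\Theta(s)=\min(1,\Gamma s^\theta)$. Weaker conditions of Kullback--Leibler type are covered by $\Phi(y)=y(\log y)_+/\Gamma$.

The rate is given by
\begin{equation}\label{eq:rate}
\rho(s)=\sup\big\{h^{2\zeta}:0<h\le1,\ h^{2\zeta}\Lambda(sh^d)\le V(s)\big\},\qquad
\cR=\sup_{0<s\le1}\Theta(s)\rho(s).
\end{equation}
Thus $\rho(s)$ balances squared bias against variance on a region where the source density is of order $s$ and the error variance is of order $V(s)$. The first theorem does not involve the target distribution.

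\begin{theorem}\label{thm:source}
Suppose that Assumptions \ref{as:design} and \ref{as:var} hold with $V(s)=\log^b(e/s)$. There is a random variable $S\in(0,1]$, which is a function of $(X,\mathbb X)$, such that $\E[1/S]\lesssim1$ and, almost surely,
\[
\E\big[\{\hat f(X)-f_0(X)\}^2\mid X,\mathbb X\big]\lesssim\rho(S).
\]
\end{theorem}

In particular, the conditional error exceeds $C\rho(s)$ with probability $O(s)$. The bound on $\E[1/S]$ is stronger than this tail bound, and it is what avoids a logarithmic loss when the levels are summed. It yields the main upper bound.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:design}--\ref{as:shift} hold with $V(s)=\log^b(e/s)$. For all $n$, all $m_1,\dots,m_n$ and all $f_0\in\mathcal H^\zeta(\Omega,B)$,
\[
\E\|\hat f-f_0\|_{L_2(Q)}^2\lesssim\cR.
\]
Neither the estimator nor the constant depends on $\Phi$.
\end{theorem}

The matching lower bound holds for every $V$.

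\begin{theorem}\label{thm:lower}
Fix $V$, $\Phi$, the cluster sizes, a number $\sigma_0>0$ and any centered noise distribution. There exist distributions $P,Q$ with Lebesgue densities that satisfy Assumption \ref{as:shift}, a number $s\in(0,1]$, a set $A$ with $P(A)=s/2$, and a centered continuous random function $F$ with $|F|\le\sigma_0V(s)^{1/2}\one_A$, for which the following holds. If the $f_i$ are copies of $F$, and all covariates, random effects and noise variables are independent, then
\[
\inf_{\tilde f}\sup_{f_0\in\mathcal H^\zeta(\Omega,B)}\E\|\tilde f-f_0\|_{L_2(Q)}^2\ge c\,\cR,\qquad c=c(d,\zeta,B,\sigma_0)>0.
\]
The infimum includes estimators that know $P$, $Q$ and the distributions of $F$ and of the noise.
\end{theorem}

This model satisfies Assumption \ref{as:design} with $\tau=1$, and Assumption \ref{as:var} whenever $\sigma_0^2+\E\varepsilon_{ij}^2\le\sigma^2$. If $V(s)=\log^2(e/s)$ and $\sigma_0\le B_2/2$, it also satisfies
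\[
\E\exp\{|F(X)|/B_2\}\le1+(s/2)(e/s)^{1/2}\le2.
\]
Hence $\cR$ is the minimax rate under Assumptions \ref{as:design}--\ref{as:shift}. With $b=2$, it is also the minimax rate in the smaller model \eqref{eq:subexp}. Knowing the density ratio does not improve it.

Call the design \emph{balanced} if $\sum_im_i^2\le C_0N^2/n$ for a fixed $C_0$.

\begin{corollary}\label{cor:bal}
Let the design be balanced, let $V(s)=\log^b(e/s)$, and let the constraint be $\|r\|_{L_p(P)}\le\Gamma$ with $1<p\le\infty$ and $\Gamma\ge2$. With constants that may also depend on $p$ and $C_0$, the minimax risk has the order of the minimum of $1$ and
\[
\frac{\log^b\Gamma}{n}+
\begin{cases}
\big(\Gamma^{1/\theta}N^{-1}\log^b\Gamma\big)^{\beta},& p>1+2\zeta/d,\\[3pt]
\Gamma\big\{N^{-1}\log^b(eN)\big\}^{\theta},& p\le1+2\zeta/d.
\end{cases}
\]
\end{corollary}

For finite $p$ we have $\theta<1$ and $2\zeta/(d+2\zeta/\theta)<\min(\beta,\theta)$, so both terms of \eqref{eq:old} improve polynomially. For example, with $\zeta=d=1$ and $p=4$, the rate $n^{-3/4}+N^{-6/11}$ becomes $n^{-1}+N^{-2/3}$. The classical rate is reached at a finite $p$, whereas \eqref{eq:old} approaches it only as $p\to\infty$.

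The bound \eqref{eq:old} is stated for arbitrary cluster sizes, but it needs some balance. If $m_2=\dots=m_n=1$, then $\Lambda(u)\le1+nu$ and $\cR\ge\rho(1)\gtrsim n^{-\beta}$, even when $Q=P$. In contrast, \eqref{eq:old} with $\theta=1$ tends to $\Gamma/n$ as $m_1\to\infty$. The next result shows how unequal cluster sizes interact with the shift.

\begin{corollary}\label{cor:mixed}
Let $b=0$, and fix $\Gamma\ge2$ and $1<p<1+2\zeta/d$. Suppose that $n_1\in[1,n^\beta]$ subjects have $m_i\ge n^{1/\theta+d/(2\zeta)}$ and that the others have $m_i=1$. Under $\|r\|_{L_p(P)}\le\Gamma$, the minimax risk has order
\[
n^{-\theta}\,n_1^{-(1-\theta/\beta)},
\]
with constants that may also depend on $p$ and $\Gamma$.
\end{corollary}

Take $\zeta=2$, $d=1$, $p=3$ and $n_1\asymp n^{2/3}$. Neither group of subjects alone can do better than $n^{-2/3}$, but together they give $n^{-7/9}$. \citet{zhou2025} and \citet{zam2026} found product rates of this kind when labeled samples from two covariate distributions are combined. Here all labeled covariates have the same distribution, and the gain comes from the cluster sizes.

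\subsection{When only moments of the errors are controlled}

Write $\mu_q=\max_{i,j}\{\|f_i(X)\|_q+\|\varepsilon_{ij}\|_q\}$.

\begin{assumption}\label{as:mom}
All covariates, random effects and noise variables are independent, and $\E f_i(x)=\E\varepsilon_{ij}=0$. There is $\sigma\ge1$ such that, for each $s\in(0,1]$, some $q\ge2$ satisfies $q\mu_q^2\le\sigma^2s^{2/q}V(s)$.
\end{assumption}

If $\mu_q$ is bounded for one $q\ge2$, we may take $V(s)=s^{-2/q}$. Under \eqref{eq:subexp} we have $\mu_q=O(q)$, and the choice $q=2\log(e/s)$ gives $V(s)=\log^3(e/s)$.

\begin{theorem}\label{thm:deep}
Suppose that Assumptions \ref{as:shift} and \ref{as:mom} hold. For all cluster sizes and all $f_0\in\mathcal H^\zeta(\Omega,B)$, the network $\hat\phi$ in \eqref{eq:deep} satisfies
\[
\E\|\hat\phi-f_0\|_{L_2(Q)}^2\lesssim\sum_{k=0}^{K+1}\Theta(s_k)h_k^{2\zeta}\lesssim\cR\log(2n).
\]
\end{theorem}

The proof uses only $\|f_0\|_\infty\le B$ and \eqref{eq:net}, and $\rho$ depends on $(d,\zeta)$ only through $d/\zeta$. The risk bound therefore holds for any bounded class of continuous functions whose entropy in the supremum norm is $O(\eta^{-\nu})$, with $\nu$ in place of $d/\zeta$. For the compositional classes of \citet{sh2020}, $\nu$ is determined by the components and not by the ambient dimension.

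\begin{corollary}\label{cor:heavy}
Fix $q\ge2$, $1<p\le\infty$, $\Gamma\ge2$ and $\mu>0$. Consider balanced designs and models with the independence and centering of Assumption \ref{as:mom}, with $\mu_q\le\mu$ and $\|r\|_{L_p(P)}\le\Gamma$. With constants that may also depend on $p,q,\Gamma,\mu,C_0$, the minimax risk is at least of order
\begin{equation}\label{eq:heavy}
n^{-\min\{1,\ \theta q/2\}}+N^{-\min\{\beta,\ \theta q/(q+2)\}}.
\end{equation}
The network $\hat\phi$ attains this order if $\theta q/2\ne1$ and $\theta q/(q+2)\ne\beta$. In the two boundary cases it attains it up to a factor $\log(2n)$.
\end{corollary}

When $1/p+2/q>1$, the rate $n^{-1}$ cannot be reached, however often each subject is measured. Under \eqref{eq:subexp} with $p>1+2\zeta/d$, Corollary \ref{cor:heavy} with a large fixed $q$ shows that $\hat\phi$ attains $n^{-1}+N^{-\beta}$.

Under \eqref{eq:subexp} with arbitrary cluster sizes and arbitrary $\Phi$, the network is within a factor $\log^2(eN)$ of the minimax risk. Indeed, $\rho(s)=1$ for $s\le1/N$, so changing $V$ from $\log^2(e/s)$ to $\log^3(e/s)$ multiplies $\cR$ by at most $\log(eN)$.

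\section{Conclusion and Discussion}\label{sec:end}

Formula \eqref{eq:rate} gives the minimax risk in terms of three functions: $\Lambda$ for the cluster sizes, $V$ for the errors and $\Theta$ for the shift. It is exact for light tails, including the sub-exponential model of \citet{wang2026}, and exact up to one logarithm for polynomial tails.

Several questions remain. Both estimators use the smoothness $\zeta$ and the tail function $V$, and we have not tracked how the constants grow with $d$. The network estimator searches a finite but very large set, so its guarantee is statistical and not computational. The least favorable density ratio is discontinuous and the least favorable random effects oscillate on a fine scale. Smoothness assumptions on either could therefore allow faster rates in some regimes.

\appendix

\section{Overview}

The proofs are arranged in two parts.
\begin{itemize}
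\item Appendix \ref{app:main} proves the theorems. Section \ref{app:upper} treats the estimator $\hat f$, Section \ref{app:lower} the lower bound, and Section \ref{app:deep} the network estimator.
\item Appendix \ref{app:cor} evaluates the rate and proves the three corollaries.
\end{itemize}

\section{Proofs of the Main Results in Section \ref{sec:theory}}\label{app:main}

We begin with two elementary facts. First, for $h,s\in(0,1]$ and $C\ge1$,
\begin{equation}\label{eq:scale}
h^{2\zeta}\Lambda(sh^d)\le CV(s)\quad\Longrightarrow\quad h^{2\zeta}\le C\rho(s),
\end{equation}
because $C^{-1/(2\zeta)}h$ is admissible in \eqref{eq:rate}. Together with \eqref{eq:levels} and the definition of $K$, this gives
\begin{equation}\label{eq:hk}
h_k^{2\zeta}\lesssim\rho(s_k),\qquad 0\le k\le K+1.
\end{equation}
Second, for $y\ge0$ and $s\in(0,1]$,
\begin{equation}\label{eq:young}
y\le\Theta(s)\{y+1/s+\Phi(y)\}.
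\end{equation}
This is clear if $\Theta(s)=1$. Otherwise take $a\in(\Theta(s),1]$, so that $\Phi(a/s)>1/s$. Either $y\le a/s$, or monotonicity of $\Phi(y)/y$ gives $\Phi(y)\ge y/a$. Thus $y\le a\{1/s+\Phi(y)\}$, and we let $a$ decrease to $\Theta(s)$.

\subsection{Proofs for the Estimator in Scenario I}\label{app:upper}

\subsubsection{Auxiliary lemmas}

\begin{lemma}\label{lem:growth}
For $0\le k<K$ we have $u_{k+1}\ge2^\zeta u_k$. Consequently $\sum_{k=0}^Ks_k\le2$.
\end{lemma}

\begin{proof}
The definition of $U$ gives
\begin{equation}\label{eq:slow}
U(s)/U(s')\le\{1+\gamma\log(s'/s)/(1+b)\}^b\le(s'/s)^\gamma,\qquad 0<s\le s'\le1.
\end{equation}
Suppose that $u_{k+1}<2^\zeta u_k$. Then $s_{k+1}<2^{\zeta+d}s_k$, so $U(s_k)<2^\zeta U(s_{k+1})$ by \eqref{eq:slow} and monotonicity. Now \eqref{eq:levels} gives
\[
\Lambda(u_{k+1})=4^\zeta h_k^{-2\zeta}U(s_{k+1})>2^\zeta\Lambda(u_k)\ge\Lambda(2^\zeta u_k)\ge\Lambda(u_{k+1}),
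\]
a contradiction. The second claim follows from $s_{k+1}\ge2s_k$ and $s_K\le1$.
\end{proof}

The next lemma is a truncated form of radial isotropic position \citep{tyler1987,forster2002}, proved by the usual variational argument. It takes the place of a regularity condition on the source density.

\begin{lemma}\label{lem:iso}
Let $I$ be a cube and let $0<u<P(I)/D$. There are a basis $z=(z_1,\dots,z_D)^\top$ of $\Pi$ and a continuous $\omega:I\to[0,1]$ such that $\omega=0$ where $|z|\le1$, $\omega=1$ where $|z|\ge e$, and
\[
\int_I\omega\,\frac{zz^\top}{|z|^2}\,dP=u\,\mathrm{Id}.
\]
In particular, $\int_I\omega\,dP=Du$ and $P(I\cap\{|z|\ge e\})\le Du$.
\end{lemma}

\begin{proof}
Let $z^0$ be the vector of monomials in $\Pi$, so that $1\le|z^0|\le\sqrt D$ on $\Omega$. Put $\chi(y)=\int_0^y\min(a_+,1)\,da$. For invertible $D\times D$ matrices $M$, define
\[
\Psi(M)=u\log|\det M|-\int_I\chi(\log|Mz^0|)\,dP.
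\]
Fix $\kappa\in(Du,P(I))$. There is $\delta>0$ with $P(I\cap\{|c^\top z^0|>\delta\})\ge\kappa$ for every unit vector $c$. If not, compactness and Fatou's lemma would give a unit vector $c$ with $P(I\cap\{c^\top z^0\ne0\})\le\kappa$. This is impossible, since $P$ has a density and the zero set of a nonzero polynomial is Lebesgue null.

Let $\lambda_1\ge\dots\ge\lambda_D$ be the singular values of $M$. Taking $c$ to be a top right singular vector gives $|Mz^0|\ge\lambda_1|c^\top z^0|$, and hence
\[
\Psi(M)\le u\log(\lambda_D/\lambda_1)+\big\{Du\log\lambda_1-\kappa\chi(\log(\delta\lambda_1))\big\}.
\]
Since $\chi(y)\ge(y-1/2)_+$ and $\kappa>Du$, the term in braces is bounded above and tends to $-\infty$ as $\lambda_1\to0$ or $\lambda_1\to\infty$. The superlevel sets of $\Psi$ are therefore compact sets of invertible matrices, and a maximizer $M$ exists.

Put $z=Mz^0$ and $\omega=\chi'(\log|z|)$. For any matrix $G$, differentiating $\Psi((\mathrm{Id}+aG)M)$ at $a=0$ gives $u\operatorname{tr}G=\int_I\omega\,z^\top Gz/|z|^2\,dP$. This is the matrix identity, and its trace gives the last statement.
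\end{proof}

All norms on $\Pi$ are equivalent, so $|g(x)-g(y)|\le C\|x-y\|_\infty\sup_\Omega|g|$ for $g\in\Pi$ and $x,y\in\Omega$. Fix an integer $k_0\ge1$ with $C2^{-k_0}\le1/2$. Divide a dyadic cube $I$ into its $2^{k_0d}$ subcubes $k_0$ levels below, and let $a_I$ be the smallest of their $P$-masses. By rescaling, if points $x_j\in I$ meet every subcube, then
\begin{equation}\label{eq:norming}
\sup_I|g|\le2\max_j|g(x_j)|,\qquad g\in\Pi.
\end{equation}
Below, a positive number divided by zero is $\infty$.

\begin{lemma}\label{lem:depth}
For each dyadic cube $I$ there is a measurable $\Delta_I:I\to[a_I,1]$ with the following properties.
\begin{itemize}
\item[(a)] $P(I\cap\{\Delta_I<u\})\le2Du$ for every $u>0$.
\item[(b)] For each $x\in I$ and each group with at least $l$ observations, the first $l$ covariates fail to reproduce $x$ in $I$ with probability at most $C/\{l\Delta_I(x)\}$.
\end{itemize}
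\end{lemma}

\begin{proof}
Let $u$ range over the integer powers of two. If $u<P(I)/D$, put $G_u=I\cap\{|z|<e\}$ with $z$ from Lemma \ref{lem:iso}. Otherwise put $G_u=\varnothing$. In both cases $P(I\setminus G_u)\le Du$. Let $\Delta_I(x)$ be the maximum of $a_I$ and of all $u$ with $x\in G_u$. For a general $u>0$, choose a power of two $u'\in[u,2u)$. Then $\{\Delta_I<u\}\subset I\setminus G_{u'}$, which proves (a).

By the Hahn--Banach theorem, $X_1,\dots,X_l$ reproduce $x$ in $I$ as soon as
\begin{equation}\label{eq:dual}
|g(x)|\le5\sqrt D\max_{j\le l,\ X_j\in I}|g(X_j)|\quad\text{for all }g\in\Pi.
\end{equation}
Subjects are independent, so the variance bound of Assumption \ref{as:design} holds for every initial segment of a group.

Suppose first that $\Delta_I(x)=a_I$. By Chebyshev's inequality, a given subcube contains none of the $l$ points with probability at most $\tau/(la_I)$. A union bound and \eqref{eq:norming} give (b).

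Suppose next that $\Delta_I(x)=u$ with $x\in G_u$. Let $\Sigma=\sum_{j\le l,\,X_j\in I}(\omega zz^\top/|z|^2)(X_j)$. The variance bound, applied to each entry, gives
\[
\E\|\Sigma-lu\,\mathrm{Id}\|_F^2\le\tau l\int_I\omega^2dP\le\tau lDu,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Outside an event of probability at most $4\tau D/(lu)$, all eigenvalues of $\Sigma$ therefore lie in $[lu/2,3lu/2]$. Write $g=c^\top z$. Since $|z|>1$ wherever $\omega>0$,
\[
\frac{lu}2|c|^2\le c^\top\Sigma c\le\operatorname{tr}(\Sigma)\max_{j\le l,\ X_j\in I}g(X_j)^2\le\frac{3Dlu}2\max_{j\le l,\ X_j\in I}g(X_j)^2.
\]
Finally $|g(x)|\le e|c|$ and $e\sqrt3<5$, so \eqref{eq:dual} holds.
\end{proof}

Let $E_k$ be the event that level $k$ does not succeed at $X$. The next lemma bounds these probabilities jointly over all levels. The idea is that a cube contributes little if its mass is much smaller than $u_k$, or if all its subcubes have mass much larger than $u_k$. Along a nested sequence of cubes, only boundedly many are in neither situation.

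\begin{lemma}\label{lem:pack}
We have $\sum_{k=0}^K\PP(E_k)/s_k\lesssim1$.
\end{lemma}

\begin{proof}
Fix a cube $I$ of level $k$ and a point $x\in I$. The groups are independent, and each has at least $1/u_k$ observations. By Lemma \ref{lem:depth}(b), each is inactive with probability at most $\delta=Cu_k/\Delta_I(x)$. If $4\delta\le1$, more than half of them are inactive with probability at most $2^{L_k}\delta^{L_k/2}\le(4\delta)^3$, by \eqref{eq:L}. Whatever the value of $\delta$, level $k$ thus fails at $x$ with probability $\lesssim\min\{1,u_k/\Delta_I(x)\}^3$.

By Lemma \ref{lem:depth}(a),
\[
\int_I\min(1,u_k/\Delta_I)^2dP=\int_0^1P(I\cap\{\Delta_I<u_ky^{-1/2}\})\,dy\le4Du_k.
\]
Since $\Delta_I\ge a_I$, we obtain
\[
\PP(E_k\cap\{X\in I\})\lesssim u_k\min\{P(I)/u_k,\ 1,\ u_k/a_I\}.
\]
The ratio $u_k/s_k=h_k^d$ is the volume of $I$, which is $2^{k_0d}$ times the volume of a subcube attaining $a_I$. With $P_k(y)=P(I_k(y))$, it follows that
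\[
\sum_{k=0}^K\frac{\PP(E_k)}{s_k}\lesssim\int_\Omega\sum_{k=0}^K\min\Big\{\frac{P_k(y)}{u_k},\ 1,\ \frac{u_k}{P_{k+k_0}(y)}\Big\}\,dy,
\]
where the integral is with respect to Lebesgue measure.

Fix $y$, and note that $P_k(y)$ is nonincreasing in $k$. Let $k^*$ be the first $k\le K$ with $P_k(y)\le u_k$, or $K+1$ if there is none. For $k\ge k^*$, the summand is at most $u_{k^*}/u_k$. For $k+k_0<k^*$, we have $P_{k+k_0}(y)\ge P_{k^*-1}(y)>u_{k^*-1}$, so the summand is at most $u_k/u_{k^*-1}$. At most $k_0$ indices remain. By Lemma \ref{lem:growth}, the sum is at most $k_0+2/(1-2^{-\zeta})$.
\end{proof}

It remains to control the variance at the points that the estimator uses. Consider a group of level $k$ that is active at $X$. Let $W$ be the maximum of $v(X_j)$ over the points of its shortest reproducing segment that lie in $I_k(X)$. Put $W=0$ for an inactive group, and let $\overline W_k$ be the average of $W$ over all $L_k$ groups.

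\begin{lemma}\label{lem:W}
There is a constant $C_1$ such that $\PP\{\overline W_k>C_1V(s)\}\le s^2$ for all $k\le K$ and $s\in(0,1]$.
\end{lemma}

\begin{proof}
Fix a group. Put $A=\{v>\sigma^2V(s)\}$ and $\lambda=s^{-2/3}$. For a cube $I$ of level $k$ with $P(I)>0$, let $l=\lceil\lambda/P(I)\rceil\le2\lambda/P(I)$. Suppose that $X\in I$ and $W>\sigma^2V(s)$. Then either a covariate with index at most $l$ lies in $I\cap A$, or the group has more than $l$ observations and the first $l$ do not reproduce $X$. By Lemma \ref{lem:depth}(b) and $\min(1,y)\le\sqrt y$,
\[
\PP\{W>\sigma^2V(s),\ X\in I\}\le2\lambda P(I\cap A)+C\{P(I)/\lambda\}^{1/2}\int_I\Delta_I^{-1/2}dP.
\]
By Lemma \ref{lem:depth}(a), the last integral is at most $\int_0^\infty\min\{P(I),2Dy^{-2}\}\,dy=2\{2DP(I)\}^{1/2}$. Summing over $I$ and using $P(A)\le s$ gives
\[
\PP\{W>\sigma^2V(s)\}\lesssim\lambda s+\lambda^{-1/2}=2s^{1/3}.
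\]
Equivalently, $\PP(W>\sigma^2y^b)\lesssim e^{-y/3}$ for $y\ge1$. Hence $\|W\|_q\le Cq^b$ for all $q\ge1$, and Minkowski's inequality gives the same bound for $\overline W_k$. Markov's inequality with $q=2\log(e/s)$ yields $\PP(\overline W_k>eCq^b)\le e^{-q}\le s^2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:source}}

\begin{proof}
Let $\mathcal E$ denote the conditional error in the theorem. The active groups, their weights and $\hat k(X)$ are functions of $(X,\mathbb X)$. Suppose that $\hat k(X)=k\ge0$. By Taylor's theorem, $f_0$ is within $Bd^th_k^\zeta$ of an element of $\Pi$ on $I_k(X)$. By Definition \ref{def:rep}, each active prediction therefore has conditional bias at most $(1+5\sqrt D)Bd^th_k^\zeta$. By Minkowski's inequality, its conditional variance is at most
\[
\Big\{\sum_j|w_j|v(X_j)^{1/2}\Big\}^2\le25DW.
\]
The groups are conditionally independent, at least $L_k/2$ of them are averaged, and clipping cannot increase the error. Using \eqref{eq:L}, we get
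\begin{equation}\label{eq:bv}
\mathcal E\lesssim\min\{1,\ h_k^{2\zeta}+\overline W_k/\Lambda(u_k)\}.
\end{equation}

Put $S_k=\sup\{s\in(0,1]:\overline W_k\le C_1V(s)\}$, with $\sup\varnothing=0$. Lemma \ref{lem:W} gives $\PP(S_k<s)\le s^2$. Hence, almost surely, $S_k>0$ and $\overline W_k\le C_1V(S_k)\lesssim U(S_k)$. With $k=\hat k(X)$, define
\[
S=\begin{cases}S_k,&\text{if }k\ge0\text{ and }S_k<s_k,\\ s_{k+1},&\text{otherwise.}\end{cases}
\]
If $\hat k(X)=k-1<K$, then $E_k$ occurs. Moreover,
\[
\E\big[S_k^{-1}\one\{S_k<s_k\}\big]\le\int_0^\infty\min(s_k^2,y^{-2})\,dy=2s_k.
\]
Lemmas \ref{lem:growth} and \ref{lem:pack} now give
\[
\E[1/S]\le1+\sum_{k=0}^K\PP(E_k)/s_k+2\sum_{k=0}^Ks_k\lesssim1.
\]

We next show that $\mathcal E\lesssim\rho(S)$. If $k=-1$, then $\mathcal E\le B^2\lesssim\rho(s_0)$ by \eqref{eq:hk}. If $k\ge0$ and $S_k\ge s_k$, then \eqref{eq:bv}, \eqref{eq:levels} and \eqref{eq:hk} give $\mathcal E\lesssim h_k^{2\zeta}=4^\zeta h_{k+1}^{2\zeta}\lesssim\rho(s_{k+1})$.

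In the remaining case, $S=S_k<s_k$. Define $h$ by $h^{2\zeta}=\min\{1,U(S)/\Lambda(u_k)\}$. Then $h\ge h_k$, and $\mathcal E\lesssim h^{2\zeta}$ by \eqref{eq:bv}. By \eqref{eq:slow} and $\gamma\le2\zeta/d$,
\[
(h/h_k)^{2\zeta}\le U(S)/U(s_k)\le(s_k/S)^{2\zeta/d}.
\]
Thus $Sh^d\le u_k$, and so $h^{2\zeta}\Lambda(Sh^d)\le U(S)\le18V(S)$. By \eqref{eq:scale}, $h^{2\zeta}\le18\rho(S)$, as required.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
By \eqref{eq:young}, $y\rho(s)\le\cR\{y+1/s+\Phi(y)\}$ for all $y\ge0$ and $s\in(0,1]$. Theorem \ref{thm:source} and Assumption \ref{as:shift} then give
\[
\E\|\hat f-f_0\|_{L_2(Q)}^2\lesssim\E[r(X)\rho(S)]\le\cR\big\{1+\E[1/S]+\E\Phi(r(X))\big\}\lesssim\cR.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
We use Assouad's method \citep[Chapter 2]{tsybakov2009}. The random effects have the same local shape as the signal, so that repeated visits of a subject to a cube reveal no more than one noisy coefficient.

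Since $s\Phi(1)\le1$ for all $s\le1$, we can choose $s,h\in(0,1]$ and $a\in[s,1]$ with
\[
h^{2\zeta}\Lambda(sh^d)\le V(s),\qquad s\Phi(a/s)\le1,\qquad ah^{2\zeta}\ge\cR/2.
\]
Let $A=[0,1/2]\times[0,1]^{d-1}$. Let $P$ have density $s$ on $A$ and $2-s$ elsewhere. Let $Q$ have density $a$ on $A$ and $2-a$ elsewhere. Since $r\le1$ outside $A$,
\[
\int\Phi(r)\,dP\le(s/2)\Phi(a/s)+\Phi(1)\le1.
\]

Divide $A$ into $J$ cubes of side $1/(2\lceil1/h\rceil)\in[h/4,h/2]$. Each has $P$-mass at most $sh^d$. Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^d$, and let $\varphi_l$ be its rescaled copy on cube $l$. Define
\[
g_\nu=c_0h^\zeta\sum_{l=1}^J\nu_l\varphi_l,\quad\nu\in\{0,1\}^J,\qquad
f_i=\sigma_0V(s)^{1/2}\sum_{l=1}^JZ_{il}\varphi_l,
\]
where the $Z_{il}$ are independent with density $\pi(y)=\frac32(1-|y|)_+^2$. The $f_i$ have the properties stated in the theorem. Choose $c_0\le\sigma_0/4$ small enough, depending also on $d,\zeta,B$, that every $g_\nu$ lies in $\mathcal H^\zeta(\Omega,B)$.

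The function $\sqrt\pi$ is absolutely continuous, and its derivative has squared $L_2$ norm $3$. Hence
\begin{equation}\label{eq:hell}
\int\big\{\sqrt{\pi(y)}-\sqrt{\pi(y-\delta)}\big\}^2dy\le3\delta^2.
\end{equation}
When $f_0=g_\nu$, the data are a fixed function of the covariates, the noise variables, and the coefficients $c_0h^\zeta\nu_l+\sigma_0V(s)^{1/2}Z_{il}$ for those pairs $(i,l)$ where subject $i$ visits cube $l$.

Let $\nu$ and $\nu'$ differ only in coordinate $l$. Given the covariates, the two distributions of these coefficients are product measures that differ in one factor for each subject visiting cube $l$. The expected number of such subjects is at most $\Lambda(sh^d)$. Squared Hellinger distance is subadditive over products and does not increase under measurable maps. By \eqref{eq:hell}, the squared Hellinger distance between the two data distributions is therefore at most
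\[
\frac{3c_0^2h^{2\zeta}\Lambda(sh^d)}{\sigma_0^2V(s)}\le\frac14.
\]
Their total variation distance is then at most $1/2$.

For any estimator, the losses on cube $l$ under $\nu$ and $\nu'$ sum to at least $\frac12c_0^2h^{2\zeta}\|\varphi_l\|_{L_2(Q)}^2$ at every data point. The two risks on that cube thus sum to at least half of this amount. Averaging over $\nu$ and summing over $l$ shows that the maximal risk is at least
\[
\frac18c_0^2h^{2\zeta}\sum_{l=1}^J\|\varphi_l\|_{L_2(Q)}^2=\frac1{16}c_0^2\,ah^{2\zeta}\int\varphi^2\ge c\,\cR.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:deep}}\label{app:deep}

We first bound the source mass on which a single level is inaccurate.

\begin{lemma}\label{lem:test}
Under Assumption \ref{as:mom}, $\PP\{|\hat g_k(X)-f_0(X)|>9\eta_k\}\lesssim s_k$ for $0\le k\le K$.
\end{lemma}

\begin{proof}
We drop the index $k$. Put $w_i=\min(1/m_i,u)/\Lambda(u)$, $\bar w=u/\Lambda(u)$ and $M=\sigma V(s)^{1/2}\ge1$. Then $w_i\le\bar w$, $m_iw_i\le1/\Lambda(u)$ and $\sum_im_iw_i=1$. By \eqref{eq:levels} and \eqref{eq:net},
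\begin{equation}\label{eq:cal}
\eta^2\Lambda(u)=4M^2,\qquad M^2\bar w\log|\cF|\le H\eta^2s/4.
\end{equation}
By Assumption \ref{as:mom}, there is $q\ge2$ with $\sqrt q\,\mu_q\le Ms^{1/q}$.

Choose $f^*\in\cF$ with $\|f^*-f_0\|_\infty\le\eta$. Write $\psi_g=\psi_{f^*,g}$ and $\pi_g=\int|\psi_g|\,dP$, and define
\[
Z=\max_{g\in\cF}\Big[\sum_{i,j}w_i\big\{\xi_{ij}\psi_g(X_{ij})-3\eta|\psi_g(X_{ij})|\big\}+\eta\pi_g\Big].
\]
Since $\{f_0-(f^*+g)/2\}\psi_g\le-3\eta|\psi_g|$, we have $\mathcal T(f^*,g)\le Z-\eta\pi_g$ for every $g$. The statistic $\mathcal T$ is antisymmetric, so the definition of $\hat g$ gives
\[
\eta\pi_{\hat g}\le Z+\mathcal T(\hat g,f^*)\le Z+\max_g\mathcal T(f^*,g)\le2Z.
\]
The probability in the lemma is at most $\E\pi_{\hat g}$. It therefore suffices to prove $\E Z\lesssim\eta s$.

Let $\E'$ denote expectation given $f_1,\dots,f_n$. Under this conditioning, the pairs $(X_{ij},\xi_{ij})$ are independent. With $\bar f=\sum_im_iw_if_i$, the sum in the definition of $Z$ has conditional mean
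\[
\int\bar f\psi_g\,dP-3\eta\pi_g\le Z_1-2\eta\pi_g,\qquad Z_1:=\int(|\bar f|-\eta)_+\,dP.
\]
Split its summands into
\[
A_{ijg}=\xi_{ij}\one\{|\xi_{ij}|\le M\}\psi_g(X_{ij})-3\eta|\psi_g(X_{ij})|,\qquad
A'_{ijg}=\xi_{ij}\one\{|\xi_{ij}|>M\}\psi_g(X_{ij}).
\]
Then $Z\le Z_1+Z_2+Z_3$, where
\[
Z_2=\max_g\Big\{\sum_{i,j}w_i(A_{ijg}-\E'A_{ijg})-\eta\pi_g\Big\},\qquad
Z_3=\max_g\sum_{i,j}w_i(A'_{ijg}-\E'A'_{ijg}).
\]

To bound $Z_1$, note that the $f_i(X)$ are independent and centered given $X$. Symmetrization and the inequalities of Khintchine and Minkowski give
\[
\|\bar f(X)\|_q\le2\sqrt q\,\mu_q\Big\{\sum_i(m_iw_i)^2\Big\}^{1/2}\le2Ms^{1/q}\Lambda(u)^{-1/2}=\eta s^{1/q}.
\]
Hence $\E Z_1\le\eta^{1-q}\E|\bar f(X)|^q\le\eta s$.

To bound $Z_2$, note that $|A_{ijg}|\le4M|\psi_g(X_{ij})|$. Take $\lambda=\eta/(16M^2\bar w)$, so that $|\lambda w_iA_{ijg}|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and $\sum_{i,j}w_i^2\le\bar w$, we get
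\[
\E'\exp\Big\{\lambda\sum_{i,j}w_i(A_{ijg}-\E'A_{ijg})\Big\}\le\exp(16\lambda^2M^2\bar w\pi_g)=\exp(\lambda\eta\pi_g).
\]
Thus $\E e^{\lambda Z_2}\le|\cF|$. By Jensen's inequality and \eqref{eq:cal}, $\E Z_2\le\lambda^{-1}\log|\cF|\le4H\eta s$.

To bound $Z_3$, note that $\E[\xi_{ij}^2\one\{|\xi_{ij}|>M\}]\le M^2(\mu_q/M)^q\le M^2s$. Conditional symmetrization, the maximal inequality for finitely many Rademacher sums, and \eqref{eq:cal} give
\[
\E Z_3\le2\,\E\Big[2\log|\cF|\sum_{i,j}w_i^2\xi_{ij}^2\one\{|\xi_{ij}|>M\}\Big]^{1/2}
\le2\big(2M^2s\bar w\log|\cF|\big)^{1/2}\le\sqrt{2H}\,\eta s.
\]
Adding the three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
For $k\le K$, let $E'_k$ be the event in Lemma \ref{lem:test}, and let $E'_{K+1}$ be the sure event. Let $j$ be the first index for which $E'_j$ occurs. If $j=0$, then $|\hat\phi(X)-f_0(X)|\le2B\lesssim\eta_0$.

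If $j\ge1$, then $|\hat g_k(X)-\hat g_{k-1}(X)|\le18\eta_{k-1}$ for $1\le k<j$. The clipping in \eqref{eq:deep} has no effect at these levels, so $\hat\phi_{j-1}(X)=\hat g_{j-1}(X)$. Consequently
\[
|\hat\phi(X)-f_0(X)|\le9\eta_{j-1}+18\sum_{k\ge j}\eta_{k-1}\lesssim\eta_j.
\]
By \eqref{eq:young} and Lemma \ref{lem:test},
\[
\E[r(X)\one_{E'_k}]\le\Theta(s_k)\{2+\PP(E'_k)/s_k\}\lesssim\Theta(s_k),\qquad 0\le k\le K+1.
\]
Multiplying by $\eta_k^2$ and summing over $k$ proves the first inequality. Each term of the sum is $\lesssim\cR$ by \eqref{eq:hk}. Since $nh_K^{2\zeta}\ge1$, there are $O(\log(2n))$ terms, which proves the second.
\end{proof}

\section{Evaluation of the Rate $\cR$}\label{app:cor}

Constants in this part have the dependence allowed in the corresponding corollary. By \eqref{eq:scale}, changing $\Lambda$ by a bounded factor changes $\rho$ by a bounded factor. We always have $\Lambda(u)\le\min(n,Nu)$, and the Cauchy--Schwarz inequality gives
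\[
\Lambda(u)\ge\sum_i\frac{m_iu}{1+m_iu}\ge\frac{(Nu)^2}{Nu+u^2\sum_im_i^2}.
\]
Balanced designs therefore have $\Lambda(u)\asymp\min(n,Nu)$, and so
\begin{equation}\label{eq:rhobal}
\rho(s)\asymp\min\{1,V(s)/n\}+\min\{1,V(s)/(Ns)\}^\beta=:\rho_1(s)+\rho_2(s).
\end{equation}

\subsection{Proof of Corollary \ref{cor:bal}}

\begin{proof}
The condition $p>1+2\zeta/d$ is equivalent to $\theta>\beta$. Put $s_*=\Gamma^{-1/\theta}$, so that $\Theta(s)=\min\{1,(s/s_*)^\theta\}$ and $V(s_*)\asymp\log^b\Gamma$. Both $\rho_1$ and $\rho_2$ are nonincreasing, and $V(s)\le V(s_*)V(s/s_*)$ for $s\le s_*$.

Since $y^\theta V(y)$ is bounded on $(0,1]$, we get $\sup\Theta\rho_1\asymp\rho_1(s_*)$. If $\theta>\beta$, then $y^{\theta-\beta}V(y)^\beta$ is also bounded, and $\sup\Theta\rho_2\asymp\rho_2(s_*)$.

If $\theta\le\beta$, let $\bar s$ solve $V(\bar s)=N\bar s$. Then $\bar s\asymp N^{-1}\log^b(eN)$. The function $s^\theta\rho_2(s)$ is increasing up to $\bar s$ and nonincreasing afterwards, and $\rho_2(\bar s)=1$. Hence $\sup\Theta\rho_2=\min(1,\Gamma\bar s^\theta)$. Theorems \ref{thm:upper} and \ref{thm:lower} finish the proof.
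\end{proof}

\subsection{Proof of Corollary \ref{cor:mixed}}

\begin{proof}
Here $\Theta(s)\asymp s^\theta$. Replacing $\Lambda$ in \eqref{eq:rate} by $\Lambda_0(u)=\max(n_1,nu)$ gives $\rho_0(s)=\min\{n_1^{-1},(ns)^{-\beta}\}$. Since $\Lambda\le2\Lambda_0$, we have $\rho\gtrsim\rho_0$.

Conversely, suppose that $s\ge n^{-1/\theta}$ and $h^{2\zeta}\ge1/n$. Then $m_ish^d\ge1$ for each of the $n_1$ densely measured subjects, so $\Lambda(sh^d)\ge\Lambda_0(sh^d)$. Hence $\rho(s)\le\max\{1/n,\rho_0(s)\}$ for $s\ge n^{-1/\theta}$. Smaller values of $s$ contribute $O(1/n)$ to $\cR$.

Because $\theta<\beta$, the function $s^\theta\rho_0(s)$ is largest at $s=n_1^{1/\beta}/n\le1$. Its value there is $n^{-\theta}n_1^{\theta/\beta-1}\ge n^{-\beta}\ge1/n$, which is therefore the order of $\cR$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:heavy}}

\begin{proof}
Take $V(s)=s^{-a}$ with $a=2/q$. For $c>0$ and $y\ge1$,
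\[
\sup_{0<s\le1}s^\theta\min(1,s^{-c}/y)=y^{-\min(1,\theta/c)}.
\]
Apply this to \eqref{eq:rhobal} with $(c,y)=(a,n)$ and with $(c,y)=(\beta(1+a),N^\beta)$. It shows that $\cR$ has the order \eqref{eq:heavy}. The random effects in Theorem \ref{thm:lower} satisfy $\E|F(X)|^q\le\sigma_0^q$. The lower bound follows by taking $\sigma_0=\mu/2$ and noise with $\|\varepsilon_{ij}\|_q\le\mu/2$.

For the upper bound, \eqref{eq:levels} and $\Lambda(u)\asymp\min(n,Nu)$ give, for $k\le K$,
\[
s_k\lesssim(n\eta_k^2)^{-1/a}+(N\eta_k^{2/\beta})^{-1/(1+a)},\qquad \eta_k^2\ge\max(n^{-1},N^{-\beta}).
\]
The term $k=K+1$ in Theorem \ref{thm:deep} is $\lesssim\cR$ by \eqref{eq:hk}. The other terms sum to at most a multiple of
\[
n^{-\theta/a}\sum_{k=0}^K(\eta_k^2)^{1-\theta/a}+N^{-\theta/(1+a)}\sum_{k=0}^K(\eta_k^2)^{1-\theta/\{\beta(1+a)\}}.
\]
Outside the two boundary cases, both sums are geometric and have the order of their largest term. With the lower bound on $\eta_k^2$, this gives \eqref{eq:heavy}. In the boundary cases, we use the second inequality of Theorem \ref{thm:deep}.
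\end{proof}

\end{document}
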